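# When Easier Publishing Hurts Every Researcher: Braess's Paradox in the Publication Choice Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Publication Choice Problem of Wang, Wu and Xu, researchers divide their time among venues, and a venue's impact is the average type of its authors. We ask whether making publication easier can lower the utility of *every* researcher, and by what factor. It can, whenever the authors at each venue are sufficiently unequal. We determine the exact worst-case factor when venues and spotlight sessions are added. For two researcher types, we also determine it when costs fall as well.

With many types and falling costs, the answer depends on the Monotone Cost Ratio condition. Let $R$ be the ratio of the highest type to the lowest, and let $\alpha,\beta$ be the utility exponents. If the reduced costs satisfy the condition, the factor is at most $R^{1-\alpha(1-\alpha)/\beta}$ for any number of types and venues, and this is tight within a factor of $3.2$. Without the condition, the factor can approach the trivial bound $R$.

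## 1 Introduction

Writing tools lower the cost of a paper, new conferences open, and existing ones add spotlight sessions. Each change enlarges the set of publication records that a researcher can afford. It also changes who publishes where, and therefore what a publication is worth.

The Publication Choice Problem [Wang et al., 2025] contains both effects. Its authors compare venue impacts across equilibria, and show that a spotlight session can lower the impact of every regular session. This does not tell us who loses, since the authors of spotlight papers receive something new. We study the researchers' utilities: *can easier publishing leave no winner, and how much can the least affected researcher lose?*

Two forces lower a venue's impact.

- **Diversion.** Strong researchers move their time to a new option.
- **Dilution.** Weak researchers use lower costs to publish more.

Either force benefits the researchers who cause it when impacts are held fixed. The question is whether the fall in impacts can outweigh that benefit.

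For example, take $\alpha=0.2$ and $\beta=2$, as in the simulations of Wang et al. Three quarters of the researchers have type $1$, the rest have type $25$, and there is one venue with unit costs. The venue opens a spotlight session with unit cost, available only to the high type, which multiplies impact by $4^{0.4}\approx1.74$. High types move four fifths of their time to it. The equilibrium is unique both before and after, and everyone loses more than $30\%$.

| | Share of spotlight papers | Regular impact | Low-type utility | High-type utility |
|---|---|---|---|---|
| Before | 0% | 7 | 7 | 7 |
| After | 20% | 2.5 | 2.5 | 4.76 |

*Table 1: A spotlight session that hurts even its own authors.*

We call the smallest ratio of old to new utility the *common loss*. Write $p=\beta/(1-\alpha)$ and $q=p/\alpha$, and define
$$
B_r(R)=\max_{t\ge1}\;t^{-1/r}\left(\frac{1+\sqrt{Rt}}{\sqrt R+\sqrt t}\right)^{2}.
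$$
Our main results are the following.

**Occurrence.** Suppose that at every venue the Hoover index of inequality among authors exceeds $\alpha/\beta$. Then some arbitrarily small cost reduction has a nearby equilibrium that is worse for everyone, and some small cost increase has one that is better for everyone (Theorem 3.3).

**Exact worst cases.** When venues and spotlight sessions are added at unchanged costs, the largest common loss is $B_p(R)$ (Theorem 3.4). When costs may also fall, it is $B_q(R)$, provided that there are two types or that the reduction factors into a researcher part and a venue part (Theorem 3.5).

**Monotone cost ratios.** With many types, if the reduced costs satisfy the Monotone Cost Ratio condition (MCR), the common loss is at most $R^{1-1/q}$. If moreover $R\le1+1/(6q)$, some type does not lose at all. Both bounds are tight up to absolute constants (Theorem 4.1). Without MCR, the worst case for $n$ types is $\min\{R,\,n^{(1-\alpha)/p}R^{1-1/q}\}$ up to a factor of $24$, and its supremum over $n$ is $R$ (Theorem 4.2).

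Section 2 sets up the model. Section 3 compares equilibria and derives the exact worst cases. Section 4 treats many types, and Section 5 concludes. The proofs are in Appendix A.

### 1.1 Related Work

**The Science of Science.** The closest work is Wang et al. [2025], from which we take the model, the best responses, the spotlight variant and MCR. The diversion effect is also theirs. They give no comparison of equilibrium utilities. Recent models of cheap manuscript production study submission quotas [Lawford, 2026], authors' self-selection [Fang et al., 2026] and what journals certify [Bichler and Gopal, 2026]. The loss studied here requires neither scarce reviewers nor a fall in anyone's quality. Kolotilin and Wolitzky [2026] study welfare with peer effects in matching markets with prices.

**Braess's Paradox.** A new road can slow every driver [Braess, 1968], by a factor of at most $4/3$ for affine latencies [Roughgarden and Tardos, 2002]. Our common loss is the analogue of the Braess ratio [Lin et al., 2011]. Harmful productivity gains go back to immiserizing growth in trade [Bhagwati, 1958]. The routing bounds do not apply here, because a venue's value depends on the composition of its users and is unaffected by their number.

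**Techniques.** We use a covariance inequality of Karamata [1948], the likelihood ratio order [Karlin and Rubin, 1956], and the upper envelope of a family of distributions, familiar from universal coding [Shtarkov, 1987]. Comparing two equilibria at an extreme coordinate is standard in uniqueness proofs, such as that of Allen et al. [2024].

## 2 A Model of Easier Publishing

**Notations.** We write $\mathbb E_P$ for expectation under a distribution $P$ on types. Powers and products of vectors are taken entrywise. Primes mark quantities after the change.

An instance has $n\ge2$ positive types, normalized to $1=\theta_1<\dots<\theta_n=R$, with masses $\mu_i>0$. It has venues $V=\{1,\dots,k\}$ and costs $c_{ij}\in(0,\infty)$. Fix $\alpha\in(0,1)$ and $\beta>1$, so that $p>1$ and $q>4$.

**Best Responses.** Given impacts $v_j$, type $i$ chooses publication numbers $a_{ij}\ge0$ to maximize
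$$
u_i=\Big(\sum_j a_{ij}^\alpha v_j^\beta\Big)^{1/\beta}\quad\text{subject to}\quad\sum_jc_{ij}a_{ij}\le1.
$$
The first-order conditions give the following [Wang et al., 2025, Lemma 3.1]:
$$
a_{ij}=c_{ij}^{-1/(1-\alpha)}\Big(\frac{v_j}{u_i}\Big)^p,\qquad
u_i^p=\sum_jc_{ij}^{-\alpha/(1-\alpha)}v_j^p,\qquad
s_{ij}:=c_{ij}a_{ij}=\frac{a_{ij}^\alpha v_j^\beta}{u_i^\beta}.\tag{1}
$$
Here $s_{ij}$ is the share of her time that type $i$ spends on venue $j$.

**The Equilibrium.** The *author distribution* of venue $j$ gives type $i$ probability proportional to $\mu_ia_{ij}$. In an equilibrium, all types best respond and each $v_j$ is the mean type under this distribution. Equilibria exist by Brouwer's theorem.

**Easings.** A *spotlight session* of venue $j$ is an extra option with its own costs and with impact $\gamma v_j$. As in Wang et al., its papers do not count toward $v_j$. We treat the multiplier $\gamma>1$ as a free parameter.

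**Definition 1 (Easing).** An *easing* keeps the researchers, replaces the costs on $V$ by $0<c'_{ij}\le c_{ij}$, and adds finitely many new venues and spotlight sessions, possibly none. A new option may have infinite cost for some, but not all, types. The easing is an *expansion* if $c'=c$ on $V$. It is *separable* if $c'_{ij}/c_{ij}=x_iy_j$ on $V$ for some positive $x_i,y_j$.

**Definition 2 (Common Loss).** Given an equilibrium before an easing and an equilibrium after it, let $\lambda_i=u_i/u_i'$. The *common loss* is $\lambda=\min_i\lambda_i$.

Every researcher is strictly worse off exactly when $\lambda>1$. We always have $\lambda\le R$, because old strategies remain affordable and venue impacts lie in $[1,R]$.

Our upper bounds hold for every pair of equilibria, so they need no uniqueness result. Wang et al. also order costs by venue and, in part of their paper, assume a non-competitive venue. Our upper bounds use neither condition. Appendix A.8 adapts the worst-case examples to both.

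## 3 Properties of the Common Loss

### 3.1 Comparing Two Equilibria

For $j\in V$, let $P_j$ be the author distribution *after* the easing, and let $G_j=v_j/v_j'$. Define the *filter* $\phi_j=(\phi_{ij})_i$ by
$$
\phi_{ij}=\Big(\frac{c'_{ij}}{c_{ij}}\Big)^{1/(1-\alpha)}\Big(\frac{\lambda}{\lambda_i}\Big)^{p}\in(0,1].
$$
Its two factors record dilution and diversion.

**Lemma 3.1.** *The following hold for every easing and every pair of equilibria.*

1. *For $j\in V$, we have $v_j=\mathbb E_{P_j}[\theta\phi_j]/\mathbb E_{P_j}[\phi_j]$.*
2. *For every type $i$, we have $\lambda^p\le\sum_{j\in V}s'_{ij}\phi_{ij}^\alpha G_j^p$.*
3. *Let $w\ge0$ be a nonzero vector, and let $Q_j$ be the distribution proportional to $wP_j^\alpha$. Then*
$$
\lambda^p\le\max_{j\in V}\;G_j^p\,\mathbb E_{Q_j}[\phi_j^\alpha].
$$

By part 1, the old author distribution arises from the new one by discarding papers. Part 2 charges for the papers discarded. The next lemma bounds how much discarding can raise a mean. Write
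$$
\Phi(t)=\left(\frac{1+\sqrt{Rt}}{\sqrt R+\sqrt t}\right)^2 .
$$

**Lemma 3.2.**

1. *(Karamata.) If random variables satisfy $\theta\in[1,R]$ and $\phi\in[1/t,1]$, then $\mathbb E[\theta\phi]\le\Phi(t)\,\mathbb E[\theta]\,\mathbb E[\phi]$.*
2. *For $r>1$, we have $B_r(R)=1$ if and only if $R\le\big(\frac{r+1}{r-1}\big)^2$. Otherwise the maximizer $t>1$ solves*
$$
\sqrt t+1/\sqrt t=\frac{(r-1)R-r-1}{\sqrt R}.
$$
3. *For $r\ge4$, we have $B_r(R)\ge0.32\,R^{1-1/r}$.*

The two lemmas are proved in Appendices A.1 and A.2.

### 3.2 When the Paradox Occurs

The *Hoover index* of venue $j$ is $H_j=\mathbb E[(1-\theta/v_j)_+]$, taken under its author distribution. It is the share of total type that would have to be redistributed to make its authors equal.

**Theorem 3.3.** *Consider an equilibrium with $H_j>\alpha/\beta$ at every venue. Arbitrarily close to the given costs and equilibrium there are*

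- *strictly lower costs with an equilibrium in which every type is strictly worse off, and*
- *strictly higher costs with an equilibrium in which every type is strictly better off.*

*The hypothesis cannot be weakened to $H_j\ge\alpha/\beta$.*

The proof is in Appendix A.3. For scale, the simulation parameters of Wang et al. give $\alpha/\beta=0.1$, while their population of types has Hoover index about $0.43$.

### 3.3 Exact Worst Cases

**Theorem 3.4.** *Every expansion satisfies $\lambda\le B_p(R)$, for any number of types and venues. Equality is attained with two types, one venue and at most one new spotlight session, with unique equilibria before and after.*

Thus, over all instances with a given $R$, new options alone can hurt everyone if and only if $R>\big(\frac{p+1}{p-1}\big)^2$. Falling costs add dilution and replace $p$ by the larger exponent $q$.

**Theorem 3.5.** *If $n=2$, or if the easing is separable, then $\lambda\le B_q(R)$. Equality is attained by a separable easing with two types, one venue and at most one new spotlight session, with unique equilibria before and after.*

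Both values are also attained with an ordinary new venue in place of the spotlight session, although we do not claim uniqueness for that version.

The proofs suggest a remedy, which is to let prolific authors count less in a venue's impact.

**Corollary 3.6.** *Suppose venue impacts are computed with weights $\mu_ia_{ij}^\eta$, where $0<\eta\le1$. Then $\lambda\le1$ holds for all $R$ and all expansions if and only if $\eta\le1/p$. It holds for all $R$ and all two-type or separable easings if and only if $\eta\le1/q$.*

These three statements are proved in Appendix A.4.

## 4 The Many-Type Case: The Role of Monotone Cost Ratios

Theorem 3.5 rests on finding one type whose gain compensates for the decline of every venue. With many types, each venue may be diluted by different researchers, and no such type need exist.

### 4.1 A Bound Independent of the Number of Types

We use the weak form of the MCR condition of Wang et al. We need it only on the original venues, and only after the easing.

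**Assumption 1 (MCR after the easing).** For all $i<i'$, the ratio $c'_{ij}/c'_{i'j}$ is nondecreasing in $j\in V$.

**Theorem 4.1.** *Under Assumption 1, for any number of types and venues:*

1. *$\lambda\le R^{1-1/q}$;*
2. *$\lambda\le1$ whenever $R\le1+1/(6q)$.*

*Conversely, for every $R>1$, some easing satisfying Assumption 1 has $\lambda\ge0.32\,R^{1-1/q}$. If $R\ge1+8/q$, some such easing has $\lambda>1$.*

**Idea of the proof.** MCR places the author distributions on a single chain in the likelihood ratio order. For part 1, we locate the point of the chain at which high types begin to affect the mean. The low types at that point provide the weights in Lemma 3.1. At venues below the point, high types are so rare that a large decline requires much dilution. At venues above it, the new impact is large, which limits the decline. Part 2 averages weights along the whole chain. The full proofs are in Appendices A.5 and A.6.

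### 4.2 The Worst Case without Monotone Cost Ratios

Let $M_n(R)=\min\{R,\;n^{(1-\alpha)/p}R^{1-1/q}\}$.

**Theorem 4.2.** *Fix $R>1$.*

1. *Every easing with $n$ types has $\lambda\le M_n(R)$. For each $n\ge2$, some easing and pair of equilibria have $\lambda\ge M_n(R)/24$.*
2. *For every $\varepsilon>0$, some instance has an easing that adds no options and has $\lambda>R-\varepsilon$ at every pair of equilibria.*

In part 2, each weak type finds a different venue at which her papers become cheap. She gains almost nothing from this one venue, but together the weak types dilute all of them. The proof is in Appendix A.7.

| Easings allowed | Supremum of the common loss | Value at $\alpha=0.2,\ \beta=2,\ R=25$ |
|---|---|---|
| Expansions | $B_p(R)$ | 1.90 |
| Two types, or separable | $B_q(R)$ | 11.1 |
| MCR after the easing | between $B_q(R)$ and $R^{1-1/q}$ | between 11.1 and 19.4 |
| All | $R$ | 25 |

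*Table 2: The worst cases.*

## 5 Conclusions and Future Work

In the Publication Choice Problem, enlarging everyone's options can hurt everyone. The Monotone Cost Ratio condition, which Wang et al. use to order venues by impact, also has a welfare consequence. It keeps the worst case for any number of types within a constant factor of the worst case for two.

**Theoretical Direction.** We have not determined the exact worst case under MCR with three or more types. It also remains to find the worst case when best-response dynamics select the new equilibrium and spotlight multipliers are bounded.

**Empirical Direction.** Apart from $\alpha/\beta$, the hypothesis of Theorem 3.3 involves only the author distribution of each venue. It can therefore be tested without estimating publication costs.

## A Missing Proofs

We repeatedly use Hölder's inequality in the following form. For distributions $\pi,\nu$ and a vector $\phi\ge0$,
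$$
\sum_i\pi_i^{1-\alpha}\nu_i^\alpha\phi_i^\alpha\le(\mathbb E_\nu\phi)^\alpha.\tag{2}
$$

### A.1 The proof of Lemma 3.1

By (1),
$$
a_{ij}/a'_{ij}=\phi_{ij}\,(G_j/\lambda)^p.
$$
The last factor does not depend on $i$, which proves part 1.

Since $p\alpha+\beta=p$,
$$
\lambda^\beta\le\lambda_i^\beta=\sum_{j\in V}s'_{ij}\Big(\frac{a_{ij}}{a'_{ij}}\Big)^\alpha G_j^\beta=\lambda^{-p\alpha}\sum_{j\in V}s'_{ij}\phi_{ij}^\alpha G_j^p.
$$
This proves part 2.

For part 3, (1) gives $s'_{ij}=d_ie_jP_j(i)^\alpha$ for some positive $d_i,e_j$. Multiply part 2 by $w_i/d_i$ and sum over $i$:
$$
\lambda^p\sum_i\frac{w_i}{d_i}\le\sum_{j\in V}m_jG_j^p\,\mathbb E_{Q_j}[\phi_j^\alpha],\qquad m_j=\sum_i\frac{w_i}{d_i}s'_{ij}.
$$
Because $\sum_{j\in V}s'_{ij}\le1$, we have $\sum_jm_j\le\sum_iw_i/d_i$. ∎

### A.2 The proof of Lemma 3.2

**Part 1.** We include a proof for completeness. Assume $t>1$, and write $\theta=1+(R-1)X$ and $t\phi=1+(t-1)Y$ with $X,Y\in[0,1]$. The claim is symmetric in $(\theta,R)$ and $(t\phi,t)$, so assume $m:=\mathbb EX\le\mathbb EY$. Then $\operatorname{Cov}(X,Y)\le m(1-m)$, and
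$$
\frac{\mathbb E[\theta\phi]}{\mathbb E\theta\,\mathbb E\phi}
\le1+\frac{(R-1)(t-1)\,m(1-m)}{(Rm+1-m)(1-m+tm)}
\le1+\frac{(R-1)(t-1)}{(\sqrt R+\sqrt t)^2}=\Phi(t).
$$
The second inequality is Cauchy–Schwarz applied to the denominator.

**Part 2.** We have $\Phi(1)=1$ and
$$
\frac{d\log\Phi}{d\log t}=\frac{R-1}{R+1+\sqrt R\,(\sqrt t+1/\sqrt t)}.
$$
On $t\ge1$ this decreases from $\frac{\sqrt R-1}{\sqrt R+1}$ to $0$. Comparing it with $1/r$ gives both claims.

**Part 3.** Take $t=9R$. Then $\Phi(t)\ge9R/16$, and $\frac9{16}\cdot9^{-1/4}>0.32$. ∎

### A.3 The proof of Theorem 3.3

Any positive matrix $a$ determines impacts $v$ and utilities $u$. It is an equilibrium for the costs
$$
c_{ij}=\frac{a_{ij}^\alpha v_j^\beta}{a_{ij}\,u_i^\beta},
$$
because the budgets bind, the first-order conditions hold, and $u_i^\beta$ is concave in type $i$'s strategy. By (1), this formula recovers the given costs from the given equilibrium.

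Let $H=\min_jH_j$, and choose $\delta>0$ with $\alpha(1+\delta)<\beta H$. Let $I_{ij}$ be $1$ if $\theta_i<v_j$ at the given equilibrium, and $0$ otherwise. Put
$$
a_{ij}(\varepsilon)=a_{ij}\,e^{\varepsilon d_{ij}},\qquad d_{ij}=I_{ij}+\frac\beta\alpha(H_j-H)+\delta.
$$
Write $\partial$ for the derivative at $\varepsilon=0$. Under the author distribution of venue $j$,
$$
\partial\log v_j=\mathbb E\big[(\theta_i/v_j-1)\,d_{ij}\big]=-H_j.
$$
Hence
$$
\partial\log(a_{ij}^\alpha v_j^\beta)=\alpha(I_{ij}+\delta)-\beta H.
$$
Averaging over $j$ with weights $s_{ij}$ gives
$$
\alpha\delta-\beta H\le\partial\log u_i^\beta\le\alpha(1+\delta)-\beta H<0.
$$
It follows that $\partial\log c_{ij}\le\alpha I_{ij}-d_{ij}\le-\delta$. So all costs and all utilities strictly fall for small $\varepsilon>0$, and strictly rise for small $\varepsilon<0$.

For the last claim, take one venue, two types, $r=\beta/\alpha$ and $R=\big(\frac{r+1}{r-1}\big)^2$. Let the ratio of high-type to low-type papers be $1/\sqrt R$. The Hoover index is then $\frac{\sqrt R-1}{\sqrt R+1}=\alpha/\beta$.

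For any two cost vectors $c'\le c$ on this population, let $1/t=\min_ic_i'/c_i$. Since $a_i=1/c_i$, Lemma 3.2 gives $v/v'\le\Phi(t)$. The minimizing type therefore has $\lambda_i\le t^{-1/r}\Phi(t)\le1$. ∎

### A.4 The proofs of Theorems 3.4 and 3.5 and Corollary 3.6

**Upper bound for expansions.** Let $i$ maximize $\lambda_i$, and put $t=(\lambda_i/\lambda)^p$. All filter entries lie in $[1/t,1]$, so Lemmas 3.1 and 3.2 give $G_j\le\Phi(t)$ for every $j\in V$. The formula for $u_i^p$ in (1) then gives $\lambda_i\le\Phi(t)$. Thus $\lambda\le t^{-1/p}\Phi(t)\le B_p(R)$.

**Upper bound for separable or two-type easings.** We find a type $i$ with $G_j\le\Phi(1/\phi_{ij})$ for every $j\in V$.

- If the easing is separable, then $\phi_{ij}$ is a row factor times a column factor. A type with the smallest row factor minimizes every $\phi_j$, and Lemma 3.2 applies.
- If $n=2$, take $i=1$. Lemma 3.2 applies when $\phi_{1j}\le\phi_{2j}$. Otherwise $G_j\le1\le\Phi(1/\phi_{1j})$.

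Lemma 3.1(2) now gives $\lambda^p\le\max_j\phi_{ij}^\alpha\,\Phi(1/\phi_{ij})^p\le B_q(R)^p$.

**Equality.** If the maximum defining the bound is attained at $t=1$, change nothing. Otherwise fix $\sigma>1$ and $\tau\ge1$, and let $t=\sigma\tau$. Take one venue, and types $1$ and $R$ with costs $\tau$ and $1$. Choose the masses so that $\mu_2/\mu_1=\sqrt{t/R}\,/\tau$.

The easing lowers the low type's cost to $1$. It also adds a spotlight session for the high type alone, with cost $c^S\ge1$ and multiplier $\gamma>1$ such that
$$
\gamma^p\,(c^S)^{-\alpha/(1-\alpha)}=\sigma-1.
$$
By (1), whatever the impact, the regular publication numbers are $(1/\tau,1)$ before and $(1,1/\sigma)$ after. Both equilibria are therefore unique.

The ratio $y$ of high-type to low-type regular papers falls from $\sqrt{t/R}$ to $1/\sqrt{tR}$. The impact is $(1+Ry)/(1+y)$, so $v/v'=\Phi(t)$. Hence
$$
\lambda_1=\tau^{-\alpha/\beta}\,\Phi(t),\qquad\lambda_2=\sigma^{-1/p}\,\Phi(t).
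$$
The choice $(\sigma,\tau)=(t,1)$ gives $\lambda=t^{-1/p}\Phi(t)$. The choice $(\sigma,\tau)=(t^\alpha,t^{1-\alpha})$ gives $\lambda=t^{-1/q}\Phi(t)$. In each case take the maximizing $t$.

To avoid the spotlight session, add instead a venue for the high type alone. Its impact is $R$. Choose its cost so that it contributes $(\sigma-1)(v')^p$ to $(u_2')^p$, with $v'$ as above. The same $v'$ and the same utilities then occur in an equilibrium.

**Corollary 3.6.** The new weights leave (1) and Lemma 3.1(2) unchanged. Lemma 3.1(1) holds with $\phi_j^\eta$ in place of $\phi_j$, where now $P_j(i)\propto\mu_i(a'_{ij})^\eta$. So $\Phi(t)$ becomes $\Phi(t^\eta)$ in the upper bounds. The same is true in the examples, once the masses are chosen to make the initial weighted ratio $\sqrt{t^\eta/R}$.

The worst cases are thus $\sup_{t\ge1}t^{-1/r}\Phi(t^\eta)$ for $r=p$ and $r=q$. If $\eta r\le1$, this equals $1$, because $\Phi(x)\le x$. Otherwise it equals $B_{\eta r}(R)$, which exceeds $1$ for large $R$. ∎

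### A.5 The proof of Theorem 4.1, part 1

**The chain.** Write $P\preceq\hat P$ if $P(i)\hat P(i')\ge P(i')\hat P(i)$ for all $i<i'$. Let $\delta_i$ be the point mass at type $i$. By (1) and Assumption 1, the distributions
$$
\delta_1,\;P_1,\;\dots,\;P_k,\;\delta_n
$$
are pairwise ordered as listed. Let $\mathcal C$ be the polygonal path through them. The defining inequality is bilinear, so any two points of $\mathcal C$ are ordered too.

Let $D$ be an initial segment of the types, and let $f\ge0$ vanish on $D$. Multiplying the defining inequality by $f(i')$ and summing over $i'\notin D$ gives
$$
P\preceq\hat P\quad\Longrightarrow\quad P(i)\,\mathbb E_{\hat P}f\ge\hat P(i)\,\mathbb E_Pf\quad\text{for all }i\in D.\tag{3}
$$

**The weights.** Put
$$
T=R^{1/q},\qquad D=\{i:\theta_i\le T\},\qquad f=\frac{(\theta-T)_+}{R-T}\in[0,1].
$$
The function $R\,\mathbb E_Pf-P(D)$ is negative at $\delta_1$ and positive at $\delta_n$. It therefore vanishes at some $P^*\in\mathcal C$. Since $f>0$ outside $D$, we have $P^*(D)>0$. Let $\pi=P^*(\cdot\mid D)$ and $w=\pi^{1-\alpha}$.

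By Lemma 3.1(3), it suffices to prove that for each $j\in V$,
$$
G_j^p\,\mathbb E_{Q_j}[\phi_j^\alpha]\le R^{p-\alpha}.\tag{4}
$$
If $v_j'\ge T$, then $G_j\le R/T$ and (4) holds. So assume $v_j'<T$, and define
$$
\nu=P_j(\cdot\mid D),\qquad y=\frac{\mathbb E_{P_j}f}{P_j(D)},\qquad\rho=\mathbb E_\nu\phi_j,\qquad z=\max\Big\{\frac y\rho,\frac1R\Big\}.
$$

**Step 1: the new impact is at least $\max\{1,Ry\}$.** We have
$$
v_j'\ge P_j(D)\big(1+(R-T)y\big)+\big(1-P_j(D)\big)T.
$$
Since $v'_j<T$, this forces $1+(R-T)y\le v_j'<T$. As $T^2\le R$, it follows that
$$
Ty<\frac{T(T-1)}{R-T}\le1.
$$
Thus $Ry=(R-T)y+Ty\le v_j'$. Also $v_j'\ge1$.

**Step 2: the filter term.** If $P_j\preceq P^*$, then (3) gives $\nu\ge Ry\,\pi$. If $P^*\preceq P_j$, it gives $\nu\le Ry\,\pi$. In either case
$$
\sum_i\pi_i^{1-\alpha}\nu_i^\alpha\ge\frac{(Ry)^\alpha}{\max\{1,Ry\}}\ge\frac{(Ry)^\alpha}{v_j'}.
$$
The distribution $Q_j$ is proportional to $\pi^{1-\alpha}\nu^\alpha$. By (2), and since $v_j'\ge1$ and $p>1$,
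$$
\mathbb E_{Q_j}[\phi_j^\alpha]\le\min\Big\{1,\;v_j'\Big(\frac{\rho}{Ry}\Big)^\alpha\Big\}\le(v_j')^p\,(Rz)^{-\alpha}.\tag{5}
$$

**Step 3: the old impact is at most $Rz^{1/q}$.** Let $x=\mathbb E_{P_j}[f\phi_j]/P_j(D)$, so that $x\le y$. We have $\mathbb E_{P_j}\phi_j\ge P_j(D)(\rho+x)$ and $\theta\le T+(R-T)f$. By Lemma 3.1(1),
$$
v_j\le T+(R-T)\frac{x}{\rho+x}\le\frac{T+Rz}{1+z}.
$$
If $z\ge1$, this is at most $R\le Rz^{1/q}$.

If $1/R\le z<1$, put $g=1/q<1/4$. Then $T/R\le z^{1-g}$, so
$$
z^g(1+z)-\frac TR-z\;\ge\;z^g(1-z^{1-2g})-z(1-z^g)\;\ge\;0.
$$
The last step uses $z^g\ge z$ and $z^{1-2g}\le z^g$. Hence $v_j\le Rz^{1/q}$ in this case too.

Together with (5), Step 3 gives
$$
G_j^p\,\mathbb E_{Q_j}[\phi_j^\alpha]\le v_j^p(Rz)^{-\alpha}\le R^{p-\alpha},
$$
which is (4). ∎

### A.6 The proof of Theorem 4.1, part 2 and the converse

We construct $w$ such that, for every $j\in V$,
$$
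\mathbb E_{Q_j}[1-\phi_j^\alpha]\ge\frac{\alpha\,(v_j-v_j')}{6(R-1)}.\tag{6}
$$
This suffices. If $R-1\le1/(6q)$ and $G_j\ge1$, then (6) and $v_j'\ge1$ give
$$
\mathbb E_{Q_j}[\phi_j^\alpha]\le1-p(G_j-1)\le G_j^{-p}.
$$
The bound $\mathbb E_{Q_j}[\phi_j^\alpha]\le G_j^{-p}$ is trivial when $G_j<1$. Lemma 3.1(3) then gives $\lambda\le1$.

**Step 1: the envelope.** Let $\bar\pi_i=\max_{l\in V}P_l(i)$, and fix $P=P_j$. If $P\preceq P_l$, summing the defining inequalities over $i'\ge i$ gives $P_l(i)\,P(\ge i)\le P(i)$. If $P_l\preceq P$, we similarly get $P_l(i)\,P(\le i)\le P(i)$. Therefore
$$
\sum_i\bar\pi_i^{1-\alpha}P(i)^\alpha\le\sum_iP(i)\big[P(\ge i)^{\alpha-1}+P(\le i)^{\alpha-1}\big]\le2\int_0^1x^{\alpha-1}dx=\frac2\alpha.\tag{7}
$$

**Step 2: one distribution for each cut.** Fix $m<n$. Let $D=\{1,\dots,m\}$, and let $U$ be its complement. For $x\in(0,1)$, choose $P^x\in\mathcal C$ with $P^x(U)=x$, and let $\nu^x=P^x(\cdot\mid D)$.

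Apply (3) with $f=\mathbf 1_U$. Summing over $D$ shows that the mass of $U$ is nondecreasing along $\mathcal C$. It also follows that, for $i\in D$, the ratio $P^x(i)/x$ is independent of the choice of $P^x$ and nonincreasing in $x$.

Define $\pi^m_i=2\int_0^1P^x(i)\,dx$ for $i\in D$, and $\pi_i^m=0$ otherwise. Its total mass is $2\int_0^1(1-x)\,dx=1$. Restricting the integral to $(0,x)$ and using monotonicity gives
$$
\pi_i^m\ge xP^x(i)=x(1-x)\,\nu^x_i\qquad(i\in D,\ 0<x<1).\tag{8}
$$

**Step 3: the mass moved across a cut.** Keep $P=P_j$, and write $\phi=\phi_j$, $\nu=P(\cdot\mid D)$ and $\rho=\mathbb E_\nu\phi$. Let $\ell(\xi)=e^\xi/(1+e^\xi)$. Define $\xi_0$ by $\ell(\xi_0)=P(U)$, and put
$$
\xi_1=\xi_0+\log(1/\rho),\qquad\Delta_m=\ell(\xi_1)-\ell(\xi_0).
$$
Since $\phi\le1$, the distribution proportional to $P\phi$ gives $U$ mass at most $\ell(\xi_1)$. Summing over the cuts and using Lemma 3.1(1),
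$$
v_j-v_j'\le\sum_{m<n}(\theta_{m+1}-\theta_m)\,\Delta_m.\tag{9}
$$

Let $S(\pi)=\sum_i\pi_i^{1-\alpha}P(i)^\alpha(1-\phi_i^\alpha)$. We claim that
$$
\alpha S(\bar\pi)+4S(\pi^m)\ge\alpha\Delta_m.\tag{10}
$$
First, $\bar\pi\ge P$ and Jensen's inequality give
$$
S(\bar\pi)\ge P(D)(1-\rho^\alpha)\ge(1-\rho^\alpha)\Delta_m.
$$

Next, take $\xi\in[\xi_0,\xi_1]$ and $x=\ell(\xi)$. The monotonicity in Step 2 gives $\nu\ge e^{\xi_0-\xi}\nu^x$. Also $P(D)\ge x(1-x)=\ell'(\xi)$. By (8) and (2),
$$
S(\pi^m)\ge\ell'(\xi)\sum_{i\in D}(\nu_i^x)^{1-\alpha}\nu_i^\alpha(1-\phi_i^\alpha)
\ge\ell'(\xi)\big(e^{\alpha(\xi_0-\xi)}-\rho^\alpha\big)
\ge\alpha\rho^\alpha\,\ell'(\xi)(\xi_1-\xi).
$$
So (10) follows once we choose $\xi$ with $4\ell'(\xi)(\xi_1-\xi)\ge\Delta_m$. There are three cases.

- If $\xi_0\ge0$ or $\xi_1-\xi_0\le1$, take $\xi=\xi_0$. Then $\ell'\le e\,\ell'(\xi_0)$ on $[\xi_0,\xi_1]$, because $\ell'$ decreases on $[0,\infty)$ and $|(\log\ell')'|\le1$.
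- Otherwise, if $\xi_1\ge1$, take $\xi=0$. Then $4\ell'(0)\xi_1\ge1\ge\Delta_m$.
- Otherwise take $\xi=\xi_1-1<0$. With $\zeta=e^\xi<1$,
$$
\frac{\Delta_m}{\ell'(\xi)}\le\frac{\ell(\xi+1)}{\ell'(\xi)}=\frac{e(1+\zeta)^2}{1+e\zeta}\le\frac{e(1+3\zeta)}{1+e\zeta}\le4.
$$

**Step 4: the weights.** Let $\kappa_m=(\theta_{m+1}-\theta_m)/(R-1)$. These numbers sum to $1$. Put
$$
w=\alpha\,\bar\pi^{1-\alpha}+4\sum_{m<n}\kappa_m(\pi^m)^{1-\alpha},
$$
which does not depend on $j$. By (7) and (2), $\sum_iw_iP(i)^\alpha\le6$. By (10) and (9),
$$
\sum_iw_iP(i)^\alpha(1-\phi_i^\alpha)\ge\alpha\sum_m\kappa_m\Delta_m\ge\frac{\alpha(v_j-v_j')}{R-1}.
$$
The left side is nonnegative, so dividing by the normalizing sum proves (6).

**The converse.** The example of Theorem 3.5 has one venue, so it satisfies Assumption 1. It has $\lambda=B_q(R)$. Both claims follow from Lemma 3.2, since $\big(\frac{q+1}{q-1}\big)^2<1+8/q$ for $q\ge4$. ∎

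### A.7 The proof of Theorem 4.2

**Upper bound.** Take $w=(1,\dots,1)$ in Lemma 3.1(3). We have $\sum_iP_j(i)^\alpha\ge1$, so (2) with uniform $\pi$ gives
$$
\mathbb E_{Q_j}[\phi_j^\alpha]\le n^{1-\alpha}(\mathbb E_{P_j}\phi_j)^\alpha.
$$
Lemma 3.1(1) and $\phi_j\le1$ give $\mathbb E_{P_j}\phi_j\le1/G_j$. Since $G_j\le R$, we obtain $\lambda^p\le n^{1-\alpha}R^{p-\alpha}$. We also have $\lambda\le R$.

**The construction.** Let $N=n-1$. Take $N$ venues with all costs equal to $1$. All types act alike, so every impact equals the population mean $\bar\theta$, and $u_i=N^{1/p}\bar\theta$.

For a parameter $b\ge1$ and each $j\le N$, lower the cost of type $j$ at venue $j$ to $b^{-(1-\alpha)/\alpha}$. When all types best respond to impacts $v'$,
$$
(u_j')^p=(b-1)(v_j')^p+\sum_{l\le N}(v_l')^p,\qquad
\frac{\mu_na'_{nj}}{\mu_ja'_{jj}}=\frac{\mu_n}{\mu_j}\,b^{-1/\alpha}\Big(\frac{u_j'}{u_n'}\Big)^p.\tag{11}
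$$

**Lower bound in part 1.** If $R\le24$, change nothing. Otherwise place the $N$ low types in $[1,2]$, each with mass $1/(2N)$, and let $\mu_n=1/2$. Then $\bar\theta\ge R/2$.

Take $b=\max\{N,(NR)^\alpha\}$. Add a venue for type $n$ alone, with a cost that makes it contribute $3^pb$ to $(u_n')^p$. For $v'\in[1,3]^N$,
$$
(u_j')^p\le(u_n')^p\le2\cdot3^pb.
$$
The ratio in (11) is therefore at most $Nb^{-1/\alpha}\le1/R$. Each updated impact is then at most $3/(1+1/R)<3$.

By Brouwer's theorem there is an equilibrium with $v'\in[1,3]^N$. In it, $u_i'\le6b^{1/p}$ for all $i$. Since $N\ge n/2$,
$$
\lambda\ge\frac R{12}\Big(\frac Nb\Big)^{1/p}=\frac{M_N(R)}{12}\ge\frac{M_n(R)}{24}.
$$

**Part 2.** Fix a small $\delta>0$ and an exponent $\kappa\in(\alpha,1)$. Place the low types in $[1,1+\delta]$, each with mass $\delta/N$, so that $\bar\theta\ge(1-\delta)R$. Take $b=N^\kappa$ and add no option.

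Uniformly over $v'\in[1,R]^N$, we have $(u_j'/u_n')^p\le1+bR^p/N$, which tends to $1$ as $N\to\infty$. The ratio in (11) is then $O(N^{1-\kappa/\alpha})$, which tends to $0$.

Every equilibrium therefore has $v_j'\le1+\delta+o(1)$ for all $j$, and
$$
u_i'\le(N+b)^{1/p}\big(1+\delta+o(1)\big)\quad\text{for all }i.
$$
Hence $\lambda\ge\frac{1-\delta}{1+\delta}R-o(1)$. Take $\delta$ small and then $N$ large. ∎

### A.8 Adapting the examples to the conditions of Wang et al.

The spotlight examples of A.4 and the examples of A.7 can be modified so that costs are finite, strictly increasing in the venue index and nonincreasing in the type, and so that the first venue has the same cost for all types. The two-type examples can also be given strictly monotone cost ratios, for venues and for the spotlight session. The lower bounds decrease by an arbitrarily small amount. We do not claim separability or uniqueness for the modified examples.

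By (1), the following operations change no equilibrium venue impact and no $\lambda_i$ when applied both before and after the easing.

1. Multiply $\mu_i$ and all costs of type $i$ by the same number, and renormalize the masses.
2. Replace a venue by $L$ copies whose costs are $L^{(1-\alpha)/\alpha}$ times as large. The copies have the same author distribution, and hence the same impact. A spotlight session stays with one copy.
3. Multiply the costs of a spotlight session by $L^{(1-\alpha)/\alpha}$, and its multiplier by $L^{1/p}$.

First use operation 1 to make the finite costs strictly decreasing in the type. Replace the infinite costs by very large finite ones, also decreasing in the type. Add to both instances a venue with one very large cost common to all types. Use operations 2 and 3 to make this venue the cheapest, to order the others, and to make spotlight papers costlier than regular ones. Finally, multiply type $i$'s cost at the $l$-th copy of each copied venue by $(1+\varepsilon/i)^l$.

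Apart from the three exact operations, these steps change the utilities and the impact updates of the existing venues by uniformly small amounts. By compactness, equilibria of the modified instances accumulate only at equilibria of the unmodified ones. This preserves, up to an arbitrarily small error, each lower bound that held at all equilibria. The Brouwer argument in A.7 persists because its updated impacts are bounded away from $3$. ∎
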